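# The Convergence Rate of DPO on Minimal Preference Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When Direct Preference Optimization (DPO) trains the unembedding matrix of a model with $n$ responses and $d$-dimensional prompt embeddings, at least $(n-1)d$ comparisons are needed to identify the optimum. We ask how fast gradient descent can be with exactly this many. For linearly independent prompts, the Hessian has condition number at least $(n-1)/2$. We show that for every $d\ge2$, one additional prompt can bring it down to a constant independent of $n$, with no additional comparison. A spanning pool of prompts permits this if and only if it is not contained in the union of a line and a hyperplane.

We then let the prompts be prescribed, with one comparison each. For independent samples from any fixed distribution in dimension $d\ge2$, a bounded condition number is achievable with high probability whenever identification is. For uniformly random prompts, the best condition number lies between $c(d/\log n)^{1/7}$ and $d^{C}$, and it is at most an absolute constant when $d\le c\log n$.

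## 1 Introduction

Direct Preference Optimization [Rafailov et al., 2023] fine-tunes a language model on judgments of which of two responses better answers a prompt. Such data is costly both to collect and to train on. Chandran et al. [2025] analyze both costs when only the unembedding matrix is trained. They show that the data determines the preferences on unseen prompts exactly when a certain coefficient matrix has rank $N=(n-1)d$. They also bound the convergence rate of gradient descent in terms of the condition number of the prompt embeddings and the Laplacian eigenvalue ratio of the comparison graphs.

These results pull in opposite directions. The first says that $N$ comparisons can suffice. The second favors orthogonal prompts and well-connected graphs. But with only $N$ comparisons, connected graphs must be trees, whose eigenvalue ratio is of order at least $n$. This suggests that fast training must be paid for with redundant comparisons. We show that it need not be.

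**Design of Preference Data** Without prompts, the Laplacian of the comparison graph governs both the estimation error [Shah et al., 2016] and the speed of gradient descent [Vojnovic et al., 2020] in the Bradley–Terry model. For DPO, Han et al. [2026] optimize the distribution from which comparisons are sampled, with guarantees once the budget exceeds a burn-in. For generic embeddings, a theorem of Whiteley [1988] shows that $N$ comparisons identify the optimum exactly when their pairs form $d$ edge-disjoint spanning trees. That criterion does not address conditioning.

### 1.1 Our Contributions

Call a set of $N$ comparisons that identifies the optimum a *minimal design*.

1. **A dichotomy for prompt pools** Theorem 3.5 determines which pools of prompts support minimal designs with condition number independent of $n$. For every other pool it grows at least linearly. An orthonormal basis is a slow pool, and adding the normalized sum of its vectors makes it a fast one when $d\ge2$.
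2. **Identifiability implies fast convergence** Suppose that $N$ prompts are given and we choose only one pair of responses for each. Theorem 4.1 gives a bounded condition number whenever the prompts do not concentrate near a subspace. For independent samples, this is exactly the condition under which identification is possible with high probability (Corollary 4.2).
3. **The role of the embedding dimension** For uniformly random prompts, Theorem 4.3 gives a bound polynomial in $d$ and independent of $n$. It also shows that dimension-free conditioning ends at $d$ of order $\log n$.

**Comparison with Related Work** The rate bounds of Chandran et al. [2025] assume connected comparison graphs or linearly independent prompts. For a minimal design, either assumption puts the prompts on the slow side of our dichotomy.

General selection theorems do not reach the fast side either. Batson et al. [2012] obtain condition number $O(\epsilon^{-2})$ from $(1+\epsilon)N$ reweighted vectors, so they need a surplus proportional to $N$. When exactly $N$ vectors are selected from a large equal-norm tight frame, volume-based methods guarantee a least eigenvalue only within a factor of order $N^2$ of the mean [Goreinov et al., 1997; see Kozyrev and Osinsky, 2026 for recent work]. The conjecture of Goreinov et al. would improve this factor to $N$.

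The DPO Hessian is a matrix-weighted Laplacian [Hansen, 2021], as is the stiffness matrix of a bar framework. For the latter, Lew et al. [2025] obtain a spectral gap in bounded degree, using about $n/2$ surplus edges and a placement of their choosing. Their gapped example without surplus is a generalized star, whose largest eigenvalue grows with $n$. This leaves the question:

*Can DPO converge at a rate independent of the number of responses, using no redundant comparison and only the prompts we are given?*

We know of no earlier answer. Our construction is related to two earlier ideas. Kyng and Zhang [2017] encode general linear equations in two-commodity Laplacians, and our adder is a gadget of that kind. Adiprasito et al. [2025] use telescopes of expanders to reconcile expansion with collapsibility, and our tower has a similar shape.

## 2 Preliminaries

**Notation** We write $\mathbf W_i$ for the $i$th row of $\mathbf W\in\mathbb R^{n\times d}$ and $\|\mathbf W\|$ for its Frobenius norm. Other matrices carry the operator norm, and $s_{\min}$ is the least singular value. Subspaces are linear. Prompts are identified with their embeddings, which are unit vectors. Allowing lengths in $[a,b]$ changes condition numbers by a factor of at most $(b/a)^2$.

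**Parameters of LM** As in Chandran et al. [2025], the policy is $\pi_{\mathbf W}(i\mid x)\propto\exp\langle \mathbf W_i,x\rangle$ for $i\in[n]$, and the reference policy has parameters $\mathbf W^{\rm ref}$.

**Designs** A *comparison* is a triple $e=(i,j,x)$ of two distinct responses and a prompt. A *design* $Q$ is a list of comparisons. Its coefficient matrix is defined by
$$(A_Q\mathbf W)_e=\langle \mathbf W_i-\mathbf W_j,\,x\rangle .$$
Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $A_Q^\top A_Q$ on the $N$-dimensional space $\mathcal W_0=\{\mathbf W:\sum_i\mathbf W_i=0\}$, and put $\kappa(Q)=\lambda_{\max}/\lambda_{\min}$. The design is *identifying* if $\kappa(Q)<\infty$, and *minimal* if it also has exactly $N$ comparisons. The *degree* of a response is the number of comparisons containing it.

**Direct Preference Optimization** Each comparison comes with a probability $p_e\in(0,1)$ that $i$ is preferred to $j$, obtained from an oracle or from repeated judgments. With $\sigma$ the sigmoid and $\beta>0$, the loss is
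$$\mathcal L_{\rm DPO}(\mathbf W)=-\sum_{e}\big[p_e\log\sigma(z_e)+(1-p_e)\log\sigma(-z_e)\big],\qquad z=\beta A_Q(\mathbf W-\mathbf W^{\rm ref}).$$
For a minimal design, a unique $\mathbf W^\star\in\mathbf W^{\rm ref}+\mathcal W_0$ satisfies $\sigma(z_e^\star)=p_e$ for all $e$, and it minimizes the loss.

## 3 Convergence Rate on Minimal Preference Data

We first relate the convergence rate to $\kappa(Q)$ and then construct designs for which it is bounded. The proofs are in Appendix B.

### 3.1 Condition Number and Gradient Descent

For an iterate $\mathbf W^t$, put $R_t=\sqrt2\beta\|\mathbf W^t-\mathbf W^\star\|$. This bounds the error of every implicit reward difference, on seen and unseen prompts alike.

**Lemma 3.1.** *Let $Q$ be minimal and $\|z^\star\|_\infty\le\rho$. Gradient descent from $\mathbf W^{\rm ref}$ with step size $4/(\beta^2\lambda_{\max})$ has $R_T\le\epsilon$ once*
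$$T\ge\kappa(Q)\cosh^2(\rho/2)\,\big(R_0+\log(R_0/\epsilon)\big).$$
*The additive term $R_0$ can be dropped if all iterates satisfy $\|z^t\|_\infty\le\rho$. Conversely, for every constant step size, the linearized iteration at $\mathbf W^\star$ has spectral radius at least $1-2\cosh^2(\rho/2)/\kappa(Q)$ on $\mathcal W_0$.*

Chandran et al. [2025] work in the regime where the iterates have bounded rewards.

### 3.2 Towers and Adders

The first ingredient is a well-conditioned scalar system with one equation fewer than unknowns. Each equation says that a vertex equals the average of nine parents.

**Lemma 3.2.** *Let $V=V_0\sqcup\dots\sqcup V_J$ with $|V_j|=2^j$. Each $v\in V_j$ with $j\ge1$ can be given parents $v_1,\dots,v_9\in V_{j-1}$, not necessarily distinct, so that no vertex occurs as a parent more than 18 times and the map*
$$S:\mathbb R^V\to\mathbb R^{V\setminus V_0},\qquad (Sf)(v)=\sum_{t=1}^9\big(f(v)-f(v_t)\big)$$
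*has a right inverse of norm at most 1.*

Averaging over parents expands the norm of a constant function by $\sqrt2$. When the parents come from an expander, it contracts every mean-zero function. The inverse is bounded because neither factor is close to 1.

An equation of $S$ involves up to ten vertices, while a comparison involves two. The second ingredient bridges this gap. To *attach* a new response is to add $d$ comparisons between it and earlier responses, on prompts that form a basis. An attachment adds equally many equations and unknowns.

An *adder* is a sequence of attachments, starting from inputs $a,b,c$, whose last response $u$ satisfies
$$\mathbf W_u=\mathbf W_a-\mathbf W_b+\mathbf W_c$$
whenever all its comparisons evaluate to zero on $\mathbf W$. It has *cost* $\Gamma$ if it uses at most $\Gamma$ attachments and all their bases have singular values in $[1/\Gamma,\Gamma]$.

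**Lemma 3.3.** *Let $x_1,\dots,x_d,y_1,\dots,y_d$ be prompts and $\tau\in(0,1)$. Suppose each $x_k$ is at distance at least $\tau$ from the span of its predecessors. Suppose each $y_k$ is at distance at least $\tau$ from both the line $\mathbb Rx_k$ and the hyperplane $\operatorname{span}(x_l:l\ne k)$. Then these prompts support an adder whose cost depends only on $d$ and $\tau$.*

**Lemma 3.4.** *Given an adder of cost $\Gamma$, for every $n\ge2$ there is a minimal design on its prompts with $\lambda_{\max}\le C$, $\lambda_{\min}\ge1/C$ and degrees at most $Cd$. Here $C$ depends only on $\Gamma$.*

### 3.3 Analysis of Prompt Pools

Call a set of prompts *split* if it lies in the union of a line and a hyperplane. Every basis is split, and so is every set when $d=1$.

**Theorem 3.5.** *Let $X$ be a set of prompts spanning $\mathbb R^d$.*

1. *If $X$ is not split, then for every $n\ge2$ there is a minimal design with prompts in $X$ and $\kappa(Q)\le C(X)$. For each $d\ge2$, some $X$ with at most $3d/2$ prompts has $C(X)$ bounded by an absolute constant.*
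2. *If $X$ is split, then every identifying design with $N+m$ comparisons and prompts in $X$ has*
$$\kappa(Q)\ge\frac{n-m-1}{2(m+1)}.$$
*The same bound holds after any positive reweighting of the comparisons, and hence for the Hessian at every $\mathbf W$.*

A split pool therefore needs $\Omega(n)$ redundant comparisons to reach a bounded condition number. Every other spanning pool needs none.

## 4 Convergence with One Comparison per Prompt

The designs of Section 3 reuse a few prompts many times. We now receive a list of $N$ prompts and must assign one pair of responses to each. Let $\kappa^\star$ be the least condition number over all assignments.

Call the list *$\tau$-spread* if, for every subspace $E$ with $0<\dim E<d$, at most $(1-\tau)(n-1)\dim E$ of its prompts lie within distance $\tau$ of $E$. This is a robust form of a necessary condition, since a minimal design has at most $(n-1)\dim E$ prompts in $E$.

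**Theorem 4.1.** *Let $d\ge2$ and $\tau\in(0,1)$. For $n\ge n_0(d,\tau)$, every $\tau$-spread list has $\kappa^\star\le C(d,\tau)$.*

A small fraction of the prompts is used to imitate the design of Lemma 3.4. Since no prompt can be wasted, all the others must then be partitioned into uniformly well-conditioned bases. We obtain this partition by maximizing a product of determinants.

**Corollary 4.2.** *Let $d\ge2$, and draw the prompts independently from a distribution $\mu$ on the unit sphere. As $n\to\infty$, the following are equivalent.*

1. *With probability tending to 1, some assignment is identifying.*
2. *$\mu(E)<\dim E/d$ for every subspace $E$ with $0<\dim E<d$.*
3. *For some constant $C(\mu)$, we have $\kappa^\star\le C(\mu)$ with probability tending to 1.*

The second condition is familiar from robust scatter estimation [Kent and Tyler, 1988]. It holds whenever $\mu$ has a density. Our last result lets $d$ grow with $n$.

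**Theorem 4.3.** *There are absolute constants $c,C>0$ with the following property. Let $d=d(n)\ge2$, and let the prompts be independent and uniform on the sphere. With probability tending to 1 as $n\to\infty$,*

1. *$\kappa^\star\ge c\,(d/\log n)^{1/7}$;*
2. *$\kappa^\star\le d^{C}$;*
3. *$\kappa^\star\le C$, provided $d\le c\log n$.*

The lower bound reflects a shortage of choices. There are at most $e^{2N\log n}$ assignments, and each is well conditioned with probability roughly $e^{-\Omega(Nd)}$. The proofs for this section are in Appendices C and D.

## 5 Conclusion

In the unembedding model, the number of comparisons needed for identification is also enough for a convergence rate independent of $n$. Linear dependence among the prompts makes this possible, because it lets pairwise comparisons express averages. On minimal data, choosing prompts by the condition number of their embedding matrix can therefore mislead: an orthonormal basis is optimal by that measure and forces $\kappa(Q)=\Omega(n)$.

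**Limitations and future work.** Our constants are large and unoptimized, and we report no experiments. The model trains only the last layer and allows any two responses to be compared on any prompt. We count distinct comparisons, each with a known preference probability. Without bounded iterates, Lemma 3.1 includes the initial distance $R_0$, which may grow with $n$. Theorem 4.3 leaves open the exponent of $d$, and whether $\kappa^\star$ stays bounded when $d$ is a large constant times $\log n$.

## A Preliminaries for Proofs

### A.1 Elementary Facts

**(F1)** A design with $N$ comparisons has $\lambda_{\min}\ge M^{-2}$ if and only if every $r\in\mathbb R^N$ equals $A_Q\mathbf W$ for some $\mathbf W$ with $\|\mathbf W\|\le M\|r\|$. Indeed, centering $\mathbf W$ does not increase its norm, and $A_Q$ is square on $\mathcal W_0$.

**(F2)** Since $\langle \mathbf W_i-\mathbf W_j,x\rangle^2\le2\langle \mathbf W_i,x\rangle^2+2\langle \mathbf W_j,x\rangle^2$, vectors $x_e$ of any length satisfy
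$$\|A_Q\|^2\le2\max_i\Big\|\sum_{e\ni i}x_ex_e^\top\Big\|.$$
If degrees are at most $\Delta$, then $\lambda_{\max}\le2\Delta$. As $A_Q$ is linear in the prompts, moving each prompt by at most $\eta$ changes $\sqrt{\lambda_{\min}}$ by at most $\eta\sqrt{2\Delta}$.

**(F3)** A *leaf* is a response attached, on a basis $B$, to a single earlier response called its anchor. Its equations are solved by $\mathbf W_{\rm leaf}=\mathbf W_{\rm anchor}+B^{-\top}r_{\rm leaf}$. Suppose a minimal design satisfies (F1) with constant $M$, and we give each response at most $g$ leaves with $s_{\min}(B)\ge1/\Gamma$. The result is minimal and satisfies (F1) with constant $\sqrt{g+1}\,M+\Gamma$.

**(F4)** For a matrix with at most $d$ columns, $s_{\min}$ is at least $d^{-1/2}$ times the least distance from a column to the span of the others. If the columns are unit vectors spanning volume at least $v$, then $s_{\min}\ge vd^{-d/2}$.

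### A.2 Cited Results

**Ramanujan multigraphs** [Marcus et al., 2018]. For every $k\ge3$ and every size, some sum of $k$ permutation matrices has norm at most $2\sqrt{k-1}$ on mean-zero vectors.

**Rado–Horn theorem** [Horn, 1955]. A finite list of vectors can be partitioned into $r$ independent sets if and only if every subspace $E$ contains at most $r\dim E$ of them.

## B Convergence on Minimal Preference Data

### B.1 Proof of Lemma 3.1

The gradient at $\mathbf W^t$ is $\beta^2A_Q^\top DA_Q(\mathbf W^t-\mathbf W^\star)$, where $D$ is diagonal and $D_{ee}\le1/4$ is the secant slope of $\sigma$ between $z_e^t$ and $z_e^\star$. In particular $\mathbf W^t-\mathbf W^\star$ stays in $\mathcal W_0$.

We have $|z_e^t-z_e^\star|\le R_t$ and $\sigma'(z+u)\ge\sigma'(z)e^{-|u|}$. Since $(1-e^{-u})/u\ge1/(1+u)$ for $u>0$, it follows that $D_{ee}\ge\sigma'(\rho)/(1+R_t)$. Hence
$$R_{t+1}\le\Big(1-\frac a{1+R_t}\Big)R_t,\qquad a=\frac{4\sigma'(\rho)}{\kappa(Q)}=\frac1{\kappa(Q)\cosh^2(\rho/2)}.$$
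Each step decreases $R_t$ by at least $aR_t/(1+R_t)$ and $\log R_t$ by at least $a/(1+R_t)$. Their sum thus drops by at least $a$, which gives the bound on $T$. If $\|z^t\|_\infty\le\rho$, then $D_{ee}\ge\sigma'(\rho)$ and $R_{t+1}\le(1-a)R_t$.

Finally, the Hessian at $\mathbf W^\star$ has condition number $\kappa'\ge\kappa(Q)/\cosh^2(\rho/2)$. Every step size gives spectral radius at least $(\kappa'-1)/(\kappa'+1)\ge1-2/\kappa'$. ∎

### B.2 Proof of Lemma 3.2

Let $E_j:\mathbb R^{V_{j-1}}\to\mathbb R^{V_j}$ duplicate each coordinate. Let $P_j$ be a sum of nine permutation matrices on $V_j$ with norm at most $2\sqrt8$ on mean-zero vectors. The nonnegative integer matrix $P_jE_j$ has row sums 9 and column sums 18, and its rows define the parents. With $T_j=P_jE_j/9$, the restrictions $f_j$ of $f$ to the layers satisfy
$$(Sf)_j=9(f_j-T_jf_{j-1}),\qquad 1\le j\le J.$$
Each $T_j$ maps constants to constants and mean-zero vectors to mean-zero vectors. So $S$ is an orthogonal direct sum of two maps.

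On functions with mean zero in every layer, $S=9(I-T)$ is square, because such functions vanish on $V_0$. The block shift $T$ has norm at most $2\sqrt8\cdot\sqrt2/9=8/9$. The inverse therefore has norm at most 1.

On functions constant in every layer, use orthonormal coordinates $a_0,\dots,a_J$. Then $(Sa)_j=9(a_j-\sqrt2\,a_{j-1})$. The triangle inequality gives $\|S^\top y\|\ge9(\sqrt2-1)\|y\|\ge\|y\|$, so this part also has a right inverse of norm at most 1. ∎

### B.3 Proof of Lemma 3.3

Call $\langle \mathbf W_i,x_m\rangle$ the $m$th coordinate of response $i$. Fix $k$ and write $y_k=\sum_m\alpha_mx_m$. The hypotheses give $|\alpha_k|\ge\tau$, and $|\alpha_l|\ge\tau/d$ for some $l\ne k$. Attach three responses:

- $u_k$, compared with $b$ on $x_k$, and with $c$ on $x_m$ for $m\ne k$;
- $u_k'$, compared with $a$ on $x_k$, with $u_k$ on $y_k$, and with $c$ on $x_m$ for $m\ne k,l$;
- $u_k''$, compared with $c$ on $y_k$, and with $u_k'$ on $x_m$ for $m\ne k$.

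Suppose these comparisons evaluate to zero, and put $\delta=\langle \mathbf W_a-\mathbf W_b,x_k\rangle$. The vector $\mathbf W_{u_k'}-\mathbf W_{u_k}$ is orthogonal to $y_k$, has $k$th coordinate $\delta$, and has zero coordinates outside $\{k,l\}$. Its $l$th coordinate is therefore $-\alpha_k\delta/\alpha_l$.

The vector $\mathbf W_{u_k''}-\mathbf W_c$ has this same $l$th coordinate. It too is orthogonal to $y_k$ and has zero coordinates outside $\{k,l\}$. Its $k$th coordinate is therefore $\delta$.

Do this for every $k$, and then attach $u$, compared with $u_k''$ on $x_k$ for each $k$. This gives $\mathbf W_u=\mathbf W_a-\mathbf W_b+\mathbf W_c$ after $3d+1$ attachments. Every basis used has determinant at least $\tau^{d+1}/d$ in absolute value, so (F4) bounds the cost. ∎

### B.4 Proof of Lemma 3.4

Let the adder have $q$ attachments, and let $B$ be one of its bases. Constants below depend only on $\Gamma$.

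**Construction.** Take the vertices of Lemma 3.2 as responses. For each $v\notin V_0$, build a *module* as follows. Put $o_0=v$. For $t=1,\dots,9$, let $o_t$ be the output of a new adder with inputs $(a,b,c)=(v,v_t,o_{t-1})$. Finally, compare $o_9$ with $v$ on the $d$ prompts of $B$.

A module has $9q$ new responses and $(9q+1)d$ comparisons. In total there are $n_J=1+(9q+1)(2^{J+1}-2)$ responses and exactly $(n_J-1)d$ comparisons.

**Least eigenvalue.** We verify (F1). Given $r$, let $r_v$ be its restriction to the module of $v$, and $r_v'$ its restriction to the module's last $d$ comparisons. Forward substitution through the $9q$ attachments expresses the new rows of $\mathbf W$ linearly in $r_v,\mathbf W_v,\mathbf W_{v_1},\dots,\mathbf W_{v_9}$.

Each substitution gives $\|\mathbf W_u\|\le\Gamma\|r_v\|+\Gamma^2\sum_j\|\mathbf W_j\|$, where $j$ ranges over the distinct earlier responses compared with $u$. The linear map therefore has norm at most $C$. By linearity and the adder identity,
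$$\mathbf W_{o_9}-\mathbf W_v=\sum_{t=1}^9(\mathbf W_v-\mathbf W_{v_t})+\Phi_vr_v,\qquad\|\Phi_v\|\le C.$$
The remaining equations thus read $(S\mathbf W)(v)=B^{-\top}r_v'-\Phi_vr_v$. Lemma 3.2, applied to each column, solves them on $V$ with norm at most $C\|r\|$. Each vertex of $V$ lies in at most 19 modules, so the full solution also has norm at most $C\|r\|$.

**General $n$.** Take the largest $J\ge0$ with $n_J\le n$. Since $n_{J+1}=2n_J+18q+1$, we reach $n$ responses by giving each response at most $18q+3$ leaves on the basis $B$. By (F3), $\lambda_{\min}\ge1/C$. The comparisons at any response come from at most $C$ bases, each of norm at most $\Gamma$. This bounds the degrees by $Cd$ and, by (F2), bounds $\lambda_{\max}$ by $C$. ∎

**Remark B.1.** Count each leaf as a module too. Then the modules partition the comparisons, and each response lies in at most $C$ modules. The bounds still hold if the prompts of each module are transformed by an orthogonal matrix of its own, since a transformed adder is an adder of the same cost.

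### B.5 Proof of Theorem 3.5

**Part 1.** Choose a basis $x_1,\dots,x_d$ in $X$. As $X$ is not split, for each $k$ some $y_k\in X$ lies outside both $\mathbb Rx_k$ and $\operatorname{span}(x_l:l\ne k)$. Lemmas 3.3 and 3.4 apply for some $\tau>0$.

For the absolute constant, decompose $\mathbb R^d$ into orthogonal blocks of dimension 2 or 3. In each block take an orthonormal basis and its normalized sum. This uses at most $3d/2$ prompts. Each block has an adder with at most 10 attachments, and we pad it to exactly 10 by attaching copies of the output. Run all these adders on the same 10 responses. The bases are orthogonal direct sums, so the resulting adder has cost bounded by an absolute constant. We call the design that Lemma 3.4 builds from it the *standard design*.

**Part 2.** Let $X\subseteq H\cup\ell$ for a hyperplane $H$ with unit normal $h$ and a line $\ell\not\subseteq H$. The rows with prompts in $H$ have rank at most $(n-1)(d-1)$, and those with prompts in $\ell$ have rank at most $n-1$. Identification forces equality in both. So the comparisons on $\ell$ form a connected multigraph $G$ with at most $n-1+m$ edges.

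Fix positive weights, and let $\lambda_{\min},\lambda_{\max}$ refer to the weighted quadratic form. On matrices $\mathbf W=fh^\top$, this form is a weighted Laplacian of $G$. Taking $f$ to be the centered indicator of $U\subseteq[n]$ shows that the weight $w(U)$ of the edges leaving $U$ satisfies
$$\lambda_{\min}|U|(1-|U|/n)\le w(U)\le\lambda_{\max}|U|.$$

We finish with the usual separator argument. Let $Z$ consist of a centroid of a spanning tree and one endpoint of each edge outside the tree. Then $|Z|\le m+1$, and every component $U$ of $G-Z$ has at most $n/2$ vertices. Every edge leaving a component ends in $Z$, so
$$\lambda_{\min}\frac{n-|Z|}2\le\sum_Uw(U)\le\sum_{z\in Z}w(\{z\})\le\lambda_{\max}|Z|.\qquad∎$$

## C Prescribed Prompts

### C.1 Partition into Well-Conditioned Bases

**Lemma C.1.** *Let $d\ge2$ and $\tau\in(0,1)$, and let $rd$ unit vectors in $\mathbb R^d$ be given.*

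1. *If fewer than $r-1$ of them lie within distance $\tau$ of any hyperplane, they can be partitioned into bases with $s_{\min}\ge\tau d^{-3/2}$.*
2. *If fewer than $k(r-d)$ lie within distance $\tau$ of any subspace of dimension $k$, for $0<k<d$, they can be partitioned into bases with $s_{\min}\ge c(d,\tau)>0$.*

*Proof.* In both cases the Rado–Horn theorem gives a partition into $r$ bases. Choose one maximizing $\prod_B|\det B|$. Fix a basis $B_0$ in it, a vector $z_0\in B_0$, and a unit normal $h$ to the other vectors of $B_0$. By (F4), it suffices to bound $|\langle z_0,h\rangle|$ from below.

By Cramer's rule, replacing $y\in B$ by $z$ multiplies $\det B$ by the coefficient of $y$ in the expansion of $z$ in $B$. Coefficients below are taken in absolute value.

**Part 1.** Some other basis has no vector within $\tau$ of $h^\perp$. In that basis, $z_0$ has coefficient at least $1/d$ on some $y$. Swapping $z_0$ and $y$ multiplies the product by at least $\tau/(d|\langle z_0,h\rangle|)$. Maximality gives $|\langle z_0,h\rangle|\ge\tau/d$.

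**Part 2.** Put $s=\tau^dd^{-d/2}$. We construct vectors $z_k\in B_k$ for $0<k<d$, with $B_0,\dots,B_{d-1}$ distinct, such that:

- $z_k$ is at distance at least $\tau$ from $E_k=\operatorname{span}(z_0,\dots,z_{k-1})$;
- some $z_i$ with $i<k$, called the predecessor of $z_k$, has coefficient at least $sd^{-3/2}$ on $z_k$ in $B_k$.

By (F4), the first property gives $s_{\min}(z_0,\dots,z_k)\ge s$ at every stage.

Given $z_0,\dots,z_{k-1}$, one of the $r-k$ unused bases has fewer than $k$ vectors within $\tau$ of $E_k$. Call it $B_k$. Choose a unit vector $a\in\mathbb R^k$ such that $z=\sum_{i<k}a_iz_i$ has zero coefficient on each of these nearby vectors. Since $\|z\|\ge s$, it has coefficient at least $s/d$ on some other vector $z_k\in B_k$. By Cauchy–Schwarz, some $z_i$ has coefficient at least $sd^{-3/2}$ on $z_k$. This completes the construction.

Some $z_k$ now satisfies $|\langle z_k,h\rangle|\ge s/\sqrt d$. If $k=0$ we are done. Otherwise, take the chain of predecessors from $z_0$ to $z_k$. Move each vector into the place of the next, and move $z_k$ into the place of $z_0$. Each affected basis changes in one vector, so the product is multiplied by at least $(sd^{-3/2})^d/|\langle z_0,h\rangle|$. Maximality gives $|\langle z_0,h\rangle|\ge(sd^{-3/2})^d$. ∎

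### C.2 Proof of Theorem 4.1

By (F2), there is $\eta=\eta(d,\tau)>0$ with the following property. In any design obtained from Lemmas 3.3 and 3.4 with parameter $\tau$, moving each prompt by at most $\eta$ reduces $\sqrt{\lambda_{\min}}$ by at most half.

Partition the sphere into $M=M(d,\tau)$ cells of diameter at most $\eta$. Call a prompt *popular* if its cell contains at least $\tau N/(2M)$ prompts. At most $\tau N/2$ prompts are unpopular. The $\tau$-neighborhoods of a line and a hyperplane together contain at most $(1-\tau)N$ prompts. We can therefore choose popular prompts, one at a time, that satisfy the hypotheses of Lemma 3.3.

Build the design of Lemma 3.4 on $n'=1+\lfloor\tau(n-1)/(2M)\rfloor$ responses. It has at most $\tau N/(2M)$ comparisons, so each can be given its own prompt from the appropriate cell. The resulting design is minimal, with degrees and $1/\lambda_{\min}$ bounded in terms of $d$ and $\tau$.

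There remain $rd$ prompts, where $r=n-n'\ge(1-\tau/2)(n-1)$. For large $n$ we have $(1-\tau)(n-1)<r-d$, so Lemma C.1(2) applies. Use its bases to attach $r$ leaves, at most $\lceil2M/\tau\rceil$ to each response. Facts (F2) and (F3) bound the condition number. ∎

### C.3 Proof of Corollary 4.2

Clearly (3) implies (1).

Suppose (2) fails for $E$. By the central limit theorem, more than $N\dim E/d=(n-1)\dim E$ prompts lie in $E$ with probability at least $1/2-o(1)$. Under every assignment, their rows lie in a space of dimension $(n-1)\dim E$ and are dependent. So (1) fails.

Suppose (2) holds. For each $E$, choose $t_E>0$ such that its closed $2t_E$-neighborhood has measure less than $(1-2t_E)\dim E/d$. Measure distance between subspaces by the norm of the difference of their projections. Finitely many open balls, with centers $E$ and radii $t_E$, cover each Grassmannian. Let $\tau$ be their least radius.

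A unit vector within $\tau$ of a subspace in the ball around $E$ is within $2t_E$ of $E$. By the law of large numbers for the finitely many centers, the list is $\tau$-spread with probability tending to 1. Theorem 4.1 gives (3). ∎

## D Uniformly Random Prompts

All constants here are absolute, and "with high probability" refers to $n\to\infty$, uniformly in $d$.

### D.1 Proof of Theorem 4.3(1)

We combine a resolvent computation of Marchenko–Pastur type with the concentration argument of Guionnet and Zeitouni [2000]. Put $K=c(d/\log n)^{1/7}$ with $c$ small. We may assume $K\ge1$, so $d\ge c^{-7}\log n$ and $d\ge12K$. Write the prompts as $g_e/\|g_e\|$ with independent $g_e\sim\mathcal N(0,I/d)$. With high probability, all $\|g_e\|\ge1/2$.

Given an assignment, let $b_e\in\mathbb R^n$ be the signed incidence vector of the pair of $e$, and put $L=\sum_eb_eb_e^\top$. Let $G$ have rows $a_e=b_e\otimes g_e$, regarded as an $N\times N$ matrix on $\mathcal W_0$. Define
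$$\theta=\frac1{100K^3},\qquad Y=(G^\top G+\theta I)^{-1},\qquad F=\frac1N\operatorname{tr}Y.$$

Suppose the assignment has $\kappa(Q)\le K$. Since $\operatorname{tr}A_Q^\top A_Q=2N$, we have $\lambda_{\min}\ge2/K$ and $\lambda_{\max}\le2K$. The first bound gives $s_{\min}(G)^2\ge1/(2K)$, and hence $F\le2K$. Summing $\|A_Q(fu^\top)\|^2$ over an orthonormal basis of vectors $u$ gives $f^\top Lf\le2Kd\|f\|^2$. It therefore suffices to bound $\Pr(F\le2K)$ for each fixed assignment with $\|L\|\le2Kd$.

**The mean.** Let $\phi=\mathbb EF$. Let $Y_e$ be defined like $Y$ with row $e$ omitted, and put $q_e=a_e^\top Y_ea_e$. The Sherman–Morrison formula gives $a_e^\top Ya_e=q_e/(1+q_e)$. Summing over exactly $N$ rows yields
$$\theta F=\frac1N\sum_e\frac1{1+q_e}.$$
The covariance $\Sigma_e=b_eb_e^\top\otimes I/d$ of $a_e$ has norm $2/d$, and $\sum_e\Sigma_e\preceq2KI$. The matrix $Y_e-Y$ is positive semidefinite, with rank at most one and norm at most $1/\theta$. Hence
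$$\frac1N\sum_e\mathbb Eq_e=\frac1N\sum_e\mathbb E\operatorname{tr}(Y_e\Sigma_e)\le2K\phi+\frac2{d\theta}.$$
Jensen's inequality now gives $\theta\phi+2K\theta\phi^2+2\phi/d\ge1$. If $\phi<3K$, the left side is below $0.03+0.18+0.5$. So $\phi\ge3K$.

**Concentration.** The function $t\mapsto1/(t^2+\theta)$ is $\theta^{-3/2}$-Lipschitz. By the Hoffman–Wielandt inequality for singular values, $F$ is a Lipschitz function of the standard Gaussian vector $(\sqrt d\,g_e)_e$, with squared constant $2/(\theta^3Nd)$. Gaussian concentration gives, for small $c$,
$$\Pr(F\le2K)\le\exp\Big(-\frac{K^2\theta^3Nd}4\Big)=\exp\Big(-\frac{Nd}{4\cdot10^6K^7}\Big)\le n^{-3N}.$$
A union bound over at most $n^{2N}$ assignments finishes the proof. ∎

### D.2 Proof of Theorem 4.3(2)

For uniform $x$, a fixed unit vector $h$ and $0<t\le1$, we have $t/2\le\Pr(|\langle x,h\rangle|\le t)\le t\sqrt d$. By (F4), at most $d$ independent uniform vectors therefore satisfy
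$$\Pr(s_{\min}\le t)\le d^2t.\tag{1}$$

Let $C_1$ be a constant fixed below. If $n\le d^{C_1}$, divide the prompts in their given order into $n-1$ bases. By (1), all have $s_{\min}\ge(nd)^{-2}$ with probability at least $1-1/n$. Attaching $n-1$ leaves to one response gives $\kappa(Q)\le2(nd)^5=d^{O(1)}$. Assume from now on that $n>d^{C_1}$.

**Simulating a comparison.** Take the standard design on $n'$ responses, with $n'$ chosen below. By (F2), its $\lambda_{\min}$ stays above a constant if its prompts move by at most $\eta=c/\sqrt d$.

Replace each comparison $(a,b,y)$ by a chain $a=u_0,u_1,\dots,u_{d-1}=b$. Compare $u_{k-1}$ with $u_k$ on a *packet* of $d-1$ prompts, with unit normal $h_k$. The chain has $d-2$ new responses and $(d-1)^2=(d-2)d+1$ comparisons, so the count required for minimality is preserved.

Put $\gamma=1/(4d^3)$ and $\epsilon=\gamma\eta/(2\sqrt d)$. Call the chain *good* if:

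- (i) $|\langle h_k,y\rangle|\le\epsilon$ for every $k$;
- (ii) every packet has $s_{\min}\ge\gamma$;
- (iii) $s_{\min}(h_1,\dots,h_{d-1})\ge\gamma$.

In a good chain, the projection of $y$ onto the span of the $h_k$ has norm at most $\epsilon\sqrt d/\gamma=\eta/2$. That span thus has a unit normal $y'$ with $\|y'-y\|\le\eta$.

Given right-hand sides $r_k$ for the packets, their equations say that $\mathbf W_{u_{k-1}}-\mathbf W_{u_k}\in w_k+\mathbb Rh_k$ for vectors $w_k$ with $\|w_k\|\le\|r_k\|/\gamma$. These are jointly solvable exactly when
$$\langle \mathbf W_a-\mathbf W_b,\,y'\rangle=\Big\langle\sum_kw_k,\,y'\Big\rangle .$$
By (iii), the new rows then have norm at most $d^{O(1)}(\|\mathbf W_a\|+\|\mathbf W_b\|+\sum_k\|r_k\|)$. Suppose all chains are good. We first solve the displayed equations, which form a perturbed standard design, and then fill in the chains. By (F1), the new design is minimal with $1/\lambda_{\min}=d^{O(1)}$. Its degrees are also $d^{O(1)}$.

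**Finding good chains.** Extend the prompts to an infinite independent sequence and read it in packets, giving each normal a random sign. Keep a packet if it satisfies (i), which has probability at least $\epsilon/2$. When $d-1$ packets have been kept, test (ii) and (iii), and start the chain again if either fails.

By rotation invariance, a packet's singular values are independent of its normal. So by (1), condition (ii) fails with probability at most $d^3\gamma=1/4$. The projections of the kept normals onto $y^\perp$ have length at least $1/2$ and independent uniform directions. So (iii) fails with probability at most $2d^2\gamma\le1/4$, and never when $d=2$.

The numbers of prompts read for different chains are thus independent, with mean and variance at most $d^{C_2}$ for some constant $C_2$. Set $C_1=C_2+2$ and $n'=\lfloor n/d^{C_2+1}\rfloor$. The total number read has mean and variance at most $N/2$. By Chebyshev's inequality, it is at most $N$ with high probability. The number actually used is deterministic and at most this mean.

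**The remaining prompts.** Including those read and rejected, $rd$ prompts remain, with $r\ge(n-1)/2$. Put $\tau=d^{-3/2}/16$. The number of prompts within $2\tau$ of a fixed hyperplane has mean at most $(n-1)/8$. By Chernoff's bound, it exceeds $(n-1)/4$ with probability at most $e^{-(n-1)/24}$.

Take a union bound over a $\tau$-net of at most $(3/\tau)^d$ normals. Since $n>d^2$, with high probability every hyperplane has at most $(n-1)/4<r-1$ prompts within $\tau$. Apply Lemma C.1(1) and attach the $r$ leaves evenly, $d^{O(1)}$ to each response. Facts (F2) and (F3) give $\kappa(Q)=d^{O(1)}$. ∎

### D.3 Proof of Theorem 4.3(3)

Take the standard design on $n$ responses, and transform each module by an independent Haar orthogonal matrix, as Remark B.1 permits. Call the resulting prompts *targets*, and write $y_{g,k}$ for the $k$th target of module $g$. A module consists of at most 91 bases, so $k\le91d$.

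For fixed $k$, the targets $y_{g,k}$ are independent and uniform, and their number is between a constant times $n$ and $n$. Reserve a batch of that many prompts for each $k$. We will match each batch to its targets so that every module's error matrix $U_g$, with columns $x_{g,k}-y_{g,k}$, has small norm. By (F2), the coefficient matrix then changes by at most $C\max_g\|U_g\|$.

**The matching.** Put $\eta=6n^{-1/(10d)}$, which is small when $d\le c\log n$. Consider the Voronoi cells of a maximal $\eta$-separated subset of the sphere. Each has diameter at most $2\eta$. Each contains a cap of radius $\eta/2$, and so has measure at least $(\eta/6)^d=n^{-1/10}$. Call two cells adjacent if their closures meet. This graph is connected because $d\ge2$. For each $k$, use a copy of the partition transformed by a new independent Haar matrix.

By Hoeffding's inequality, the following holds with high probability for every $k$ and every cell. The numbers of targets and of prompts in the cell are both within $n^{0.55}$ of their common mean, which is $\Omega(n^{0.9})$. For each $k$, the total surplus of targets over prompts is then at most $2n^{0.65}$.

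Route each unit of surplus along a simple path to a cell with a deficit. For each step of each path, *export* one original target of the current cell to the next cell, chosen uniformly without replacement. All cells are now balanced. Match targets to prompts within each cell in order of their indices. Every error has norm at most $4\eta$.

**Exported targets.** A given target is exported with conditional probability $O(n^{-1/4})$, independently for different $k$. The probability that some module has five exported targets is therefore $O(n\cdot d^5n^{-5/4})=o(1)$. Otherwise these columns contribute at most $16\eta$ to $\|U_g\|$.

**Other targets.** The matching depends on the prompts only through their cells, so matched prompts remain independent and uniform in their cells. Put $\tilde x_{g,k}=x_{g,k}$ for a target that was not exported. For an exported target, or if the counting event above fails, let $\tilde x_{g,k}$ be a new uniform point in the target's own cell. Given the targets and the partitions, the $\tilde x_{g,k}$ are then independent and uniform in the cells of the $y_{g,k}$.

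Now condition on the targets alone and fix $g$. The vectors $\tilde x_{g,k}-y_{g,k}$ are independent over $k$, because the partitions are. Each has norm at most $2\eta$, and its law is invariant under orthogonal maps fixing $y_{g,k}$. We can thus write it as $\alpha_ky_{g,k}+\alpha_k'\omega_k$, where $|\alpha_k|,|\alpha_k'|\le2\eta$ and the $\omega_k$ are independent uniform unit vectors in $y_{g,k}^\perp$.

The matrix $(y_{g,k})_k$ has norm at most $C$, since it consists of at most 91 bases of bounded norm. The matrix $(\omega_k)_k$ has at most $91d$ independent centered columns, each $C/\sqrt d$-subgaussian. The standard net argument bounds its norm by $C(1+\sqrt{(\log n)/d})$ with probability at least $1-n^{-2}$.

Deleting columns does not increase the norm. With $t=(\log n)/d\ge1/c$, a union bound over the modules therefore gives, with high probability,
$$\max_g\|U_g\|\le Ce^{-t/10}(1+\sqrt t).$$
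For small $c$, the change in the coefficient matrix is less than half of $\sqrt{\lambda_{\min}}$ for the transformed standard design. The matched design thus has condition number at most an absolute constant. ∎
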